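# Lower bounds on the average error of greedy heuristics for the integer knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the total-value and density-ordered heuristics can be improved on a family of random integer knapsack problems. The capacity is 1, the $n$ items are independent, each weight has distribution function $x^a$ on $(0,1]$, and each value-to-weight ratio is uniform on $(0,1)$ and independent of the weight. We consider all greedy rules that score each item from its own data and the earlier selections, and pack as many units as fit. For every fixed $a>0$ we find the order of the least expected relative error of such a rule, and for $a\ge2$ we find the leading constant. The density-ordered heuristic has optimal order exactly when $a<2$, and the total-value heuristic exactly when $a>2$. At $a=2$ a new rule beats the better of their two solutions by a factor of order $\sqrt{\ln n}$. For uniform weights we also show that the optimal value falls short of 1 by $(3/(2\pi^2)+o(1))(\ln n)/n$ in probability.

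*Keywords:* Heuristics; Knapsack; Probabilistic analysis; Priority algorithms; Lower bounds

## 1. Introduction

The integer knapsack problem asks for a most valuable packing of a knapsack when each item is available in any number of units. Two greedy heuristics for it are well known. The density-ordered heuristic repeatedly packs the item with the largest value per unit weight, and has worst-case ratio $1/2$ [4]. The total-value heuristic repeatedly packs the item that can contribute the most value in the remaining capacity, and has worst-case ratio $0.5913\ldots$ [9]. The better of the two solutions has worst-case ratio $2/3$ [10].

Kohli, Krishnamurti and Mirchandani [11] bound the expected ratio of each heuristic in terms of $p$, the least probability that a step agrees with an optimal solution of the current subproblem. At equal $p$ their bound for the total-value heuristic is the stronger one. They leave open the value of $p$ for specific distributions, and the average performance of the better of the two solutions. We ask how far their comparison can be improved. Is the total-value heuristic also better when both heuristics face the same simple distribution? Could a different selection step in their Procedure GREEDY do much better than either?

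Probabilistic analyses of related questions mostly concern 0–1 variables. Lueker [12] and Goldberg and Marchetti-Spaccamela [6] show that the integrality gap of the random 0–1 knapsack problem has order $(\ln n)^2/n$. Borgwardt and Tremel [2] and Mastin and Jaillet [13] analyze particular greedy and rollout methods. For general integer variables, Aliev, Henk and Oertel [1] bound average gaps with the number of items fixed. Iyer [8] compares greedy heuristics experimentally and finds no clear winner. We know of no earlier determination of the expected error of the total-value heuristic for independent items, nor of an average-case lower bound covering all greedy rules for this problem.

We use independent items whose weights have distribution function $x^a$ and whose densities are independently uniform on $(0,1)$. For $a=1$ the weights are uniform. For $a=2$ the pair (weight, value) is uniform on the triangle $0<v<w<1$. Table 1 summarizes the results.

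**Table 1.** Order of the expected relative error, for fixed $a$ and $n\to\infty$

| | $a<1$ | $a=1$ | $1<a<2$ | $a=2$ | $a>2$ |
|---|---|---|---|---|---|
| Total-value | $n^{-1/(1+a)}$ | $(n\ln n)^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Density-ordered | $1/n$ | $(\ln n)/n$ | $n^{-1/a}$ | $n^{-1/2}$ | $n^{-1/a}$ |
| Best greedy rule | $1/n$ | $(\ln n)/n$ | $n^{-1/a}$ | $(n\ln n)^{-1/2}$ | $n^{-1/2}$ |

Thus the dominance of bounds in [11] cannot be strengthened to dominance of expected performance. For uniform weights the total-value heuristic has the larger error, by a factor of order $\sqrt n/(\ln n)^{3/2}$. The last row holds even for rules that know $n$ and $a$. For $a\ge2$ it is attained by a rule that deliberately fills just over half of the remaining capacity, as happens in the worst-case examples of [11], so as to obtain more chances of an almost perfect last step.

Section 2 defines the model and the class of rules. Section 3 estimates the optimal value. Sections 4 and 5 treat the two classical heuristics. Section 6 proves the general lower bounds and shows that they are tight. Section 7 lists open questions.

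## 2. Notation and heuristic description

Fix $a>0$. An item has weight $w$ and value $v=w(1-g)$, where $\Pr(w\le x)=x^a$ for $0<x\le1$, and $g$ is independent of $w$ and uniform on $(0,1)$. Let $\mu$ be the distribution of an item. An instance has $n$ independent items and capacity 1. Its optimal value is $Z=1-\Delta$.

We write $K$ for positive constants that may change from line to line. They may depend on $a$ and other fixed parameters, but not on $n$ or on the rule being bounded. The symbol $\asymp$ denotes equality up to such constants, and $\zeta$ is the Riemann zeta function. "With high probability" means with probability tending to 1.

The heuristics follow the template of [11].

**Procedure GREEDY**

1. Set $C_1=1$ and $j=1$.
2. If no item has weight at most $C_j$, stop.
3. Select an item of weight at most $C_j$, and denote its data by $(w_j,g_j)$.
4. Pack $\lfloor C_j/w_j\rfloor$ units, set $C_{j+1}=C_j\bmod w_j$, increase $j$ by one, and return to 2.

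Note that $C_{j+1}<\min\{w_j,C_j/2\}$.

A *greedy rule* carries out line 3 by selecting the feasible item of highest score, with ties broken lexicographically by $(w,g)$. The score is any measurable function of the item's own data, the previously selected items, $n$ and $a$. This is the adaptive priority model of Borodin, Nielsen and Rackoff [3], with the packing decision fixed by line 4. Our lower bounds are uniform over rules, so they also hold for randomized rules.

Let $r$ be the ratio of the heuristic value to $Z$. We write $\mathcal E_{tv}$ and $\mathcal E_d$ for $E[1-r]$ under the total-value and density-ordered heuristics, and $\mathcal E^*$ for its infimum over all greedy rules.

If the procedure makes $q$ steps, its value is $1-L$, where the *loss* is

$$L=\sum_{j=1}^q(C_j-C_{j+1})g_j+C_{q+1}.\tag{1}$$

Since $0\le\Delta\le L$ and $(1-r)(1-\Delta)=L-\Delta$,

$$L-\Delta\le1-r\le\min\{L,\;L-\Delta+L^2\}.\tag{2}$$

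The *shortfall* of a feasible item at capacity $c$ is $c-\lfloor c/w\rfloor v$. The total-value heuristic minimizes it. Let $A(c,x)$ be the set of feasible item data with shortfall at most $x$. The shortfall at step $j$ is $\sigma_j=C_{j+1}+(C_j-C_{j+1})g_j$, and we put $\sigma_j=\infty$ for $j>q$. By (1), for $1\le j\le q$,

$$\sigma_q\le L\le\sum_{i<j}(C_i-C_{i+1})g_i+\sigma_j.\tag{3}$$

The first lemma describes a single random item. Put $R=1\bmod w$, $F(t)=\Pr(R\le t)$, $\kappa=a\zeta(a)/2$ for $a\ge 2$, and

$$D_k(c,x)=\{(w,v):(c-x)/k\le v\le w\le c/k\}.$$

**Lemma 1.**

*(i) Given $w\le c$, the ratio $(c\bmod w)/c$ is distributed as $R$, which has density*

$$f(z)=a(1-z)^{a-1}\sum_{1\le k<1/z-1}k^{-a},\qquad 0<z<1/2.$$

*For $t\le1/2$, the order of $F(t)$ is $t^a$ if $a<1$, $t\ln(1/t)$ if $a=1$, and $t$ if $a>1$.*

*(ii) For $x\le c$ and $t=x/c$,*

$$c^a(t/2)F(t/2)\le\mu(A(c,x))\le c^atF(t).$$

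*(iii) Let $a\ge2$. Then $\mu(A(c,x))\le\kappa c^{a-2}x^2$. If $x<c/(k_0+1)$, the triangles $D_k(c,x)$, $k\le k_0$, are disjoint subsets of $A(c,x)$ with total measure at least*

$$\frac a2(c-x)^{a-2}x^2\sum_{k\le k_0}k^{-a}.$$

**Proof.** Given $w\le c$, the ratio $w/c$ is distributed as $w$. Also, $R=z$ exactly when $w=(1-z)/k$ for some $k$ with $z<1/(k+1)$. This gives $f$, and integration gives the rest of (i).

The shortfall at capacity 1 is $R+g-Rg$, which lies between $\max\{R,g\}$ and $R+g$. Scaling gives (ii).

The pair $(w,v)$ has density $aw^{a-2}$ on $0<v<w\le1$. The items of $A(c,x)$ with $\lfloor c/w\rfloor=k$ lie in $D_k(c,x)$, which has area $x^2/(2k^2)$. If $x<c/(k+1)$, every point of this triangle has $\lfloor c/w\rfloor=k$ and belongs to $A(c,x)$. Bounding the density on each triangle gives (iii). □

The next lemma describes what a rule learns as it runs. Let $S_j$ be the set of feasible item data that the rule would have preferred to its selection at step $j$. In the *Poisson model*, the same rule is run on a Poisson process of items with intensity $n\mu$.

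**Lemma 2.** *Condition on the first $j\ge0$ selected items, and let $D$ be a set determined by them.*

*(i) With $n$ items, if $D$ is disjoint from $S_1\cup\dots\cup S_j$, then $D$ contains no item with probability at most $e^{-(n-j)\mu(D)}$.*

*(ii) In the Poisson model, step $j+1$ selects an item of $D$ with probability at most $1-e^{-n\mu(D)}$.*

*Moreover, the two models can be coupled so that the entire runs agree with probability $1-O(n^{-1/2}\ln n)$, uniformly over rules.*

**Proof.** A given sequence of selections imposes one condition on the other items: each must avoid $S=S_1\cup\dots\cup S_j$. Hence they are independent, with distribution $\mu$ conditioned on the complement of $S$. In the Poisson model they form a Poisson process of intensity $n\mu$ on that complement. A selected item never fits again, so (i) and (ii) follow.

For the coupling, take the first $n$ and the first $N$ terms of one independent sequence of items, where $N$ is Poisson with mean $n$. Let $m=\max\{n,N\}$. A run on $m$ items makes at most $1+\log_2(1/\min_iw_i)$ steps, which has expectation $O(\ln m)$. By symmetry, given $N$, it selects one of the last $|N-n|$ items with probability $O(|N-n|(\ln n)/n)$. Deleting unselected items does not change a run, and $E|N-n|\le\sqrt n$. □

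## 3. Optimal solution value

A lower bound on the loss bounds the error only if $\Delta$ is smaller. The following second-moment estimate is enough for most of our purposes.

**Lemma 3.** *For fixed $0<\delta<1$, $\Pr(\Delta>n^{-1+\delta})=O(n^{-\delta})$.*

**Proof.** Let $x=n^{-1+\delta}/2$ and fix an integer $t\ge1/\delta$. Let $X$ count the sets of $t$ items, each with $g\le x$ and $w\ge1/(2t)$, whose total weight lies in $[1-x,1]$. If $X>0$, then $\Delta\le2x$.

The weight density is bounded above and below on $[1/(2t),1]$, so $E[X]\asymp(nx)^tx$. Disjoint sets give independent events. If two distinct sets overlap, each has an item outside the other, so such pairs contribute $O((nx)^{2t-1}x^2)$ to the variance. By Chebyshev's inequality,

$$\Pr(X=0)\le\frac K{nx}+\frac K{(nx)^tx}=O(n^{-\delta}).\qquad\square$$

For $a=1$, the best greedy loss and $\Delta$ have the same order, and we need the constant. We use the theorem of Hardy and Ramanujan [7] that the logarithm of the number of partitions of $M$ is asymptotic to $2\sqrt{\zeta(2)M}$. The collision estimate below follows the idea of the $L^2$ method for Bernoulli convolutions [14].

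**Theorem 4.** *If $a=1$, then $n\Delta/\ln n$ converges in probability to*

$$\beta=\frac1{4\zeta(2)}=\frac3{2\pi^2}.$$

**Proof.** Put $\ell=wg$. The pair $(w,\ell)$ has density $1/w$ on $0<\ell<w<1$. A feasible integer vector $x$ has loss $\ell\cdot x+(1-w\cdot x)$.

*Lower bound.* Fix $0<b<\beta$ and put $\varepsilon=b(\ln n)/n$. Let $m$ be the number of items with $\ell_i\le\varepsilon$, and let $N$ be the number of nonnegative integer vectors with $\ell\cdot x\le\varepsilon$. The density of $\ell$ is $\ln(1/\ell)$, so $m\le(\ln n)^3$ with high probability.

Put $\psi(u)=-\ln(1-e^{-u})$. For any $\theta>0$, summing $e^{\theta n(\varepsilon-\ell\cdot x)}$ over all $x$ gives

$$\ln N\le\theta b\ln n+\sum_i\psi(\theta n\ell_i).$$

Since $\int_0^\infty\psi=\zeta(2)$, the sum has mean $(\zeta(2)/\theta)\ln n+O(1)$. The same integration with $\psi^2$ shows that its variance is $O(\ln n)$. Taking $\theta=\sqrt{\zeta(2)/b}$ gives $N\le n^{\sqrt{b/\beta}+o(1)}$ with high probability.

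Condition on all the $\ell_i$ and fix one of these $N$ vectors. For $x_i>0$, the variables $x_iw_i$ are independent, with density at most $1/(y\ln(1/\ell_i))\le1/y$ at $y$. If $w\cdot x\in[1-\varepsilon,1]$, then some $x_iw_i$ is at least $1/(2m)$. Hence this event has probability at most $2m^2\varepsilon$. The conditional probability of $\Delta\le\varepsilon$ is therefore at most $2m^2\varepsilon N$, which tends to zero in probability.

*Upper bound.* Fix $b>\beta$. Adding items cannot increase $\Delta$, and a Poisson variable of mean $n-n^{2/3}$ is at most $n$ with high probability. It therefore suffices to work in the Poisson model. In the coordinates $(\ln w,n\ell)$, the items have unit intensity on the region $\ell<w<1$.

Choose a large constant $h$ and put $c=1/(4bh^2)\le1/4$. Let $J$ be the largest integer with $nce^{-Jh}\ge bh$, so that $Jh=\ln n+O(1)$. For $1\le j\le J$, block $j$ consists of the items with

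$$ce^{-jh}<w\le ce^{-(j-1)h},\qquad 1/h\le n\ell\le bh.$$

Let $X_j$ be the set of nonnegative integer vectors on block $j$ with $n\ell\cdot x\le bh$. The numbers $N_j=|X_j|\ge1$ are independent, with a common distribution that does not depend on $n$.

We claim that $E\ln N_1>h$ for large $h$. The $i$th smallest value of $n\ell$ in a block is $(1+G_i)/h$, where $G_1,G_2,\dots$ are the points of a unit Poisson process, cut off when this value exceeds $bh$. Given $\eta>0$, choose $i_0$ so that, with probability at least $1-\eta$, we have $1+G_i\le(1+\eta)i$ for all $i>i_0$.

Put $M=\lfloor bh^2/(1+\eta)\rfloor$. On this event, deleting the parts of size at most $i_0$ from a partition of $M$ gives a member of $X_1$. This map is at most $(M+1)^{i_0}$-to-one. Thus, as $h\to\infty$,

$$E\ln N_1\ge(1-\eta-o(1))\,h\sqrt{\frac b{(1+\eta)\beta}}.$$

The claim follows by taking $\eta$ small. Fix such an $h$, and extend $(N_j)$ to an infinite independent sequence. By the strong law of large numbers,

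$$V=\sum_{j\ge1}\frac{e^{jh}}{N_1\cdots N_{j-1}}<\infty\quad\text{almost surely}.$$

Every $x\in X_1\times\dots\times X_J$ uses at most $bh^2$ units from each block. Hence $w\cdot x\le1/2$ and $n\ell\cdot x\le bhJ$.

Draw $x$ and $x'$ independently and uniformly from this product. Let $Q$ be the probability, given the items, that $|w\cdot(x-x')|\le1/n$. Condition on the values of $\ell$ in each block. The weights remain independent, and a weight in block $j$ has density at most $e^{jh}/c$.

The vectors first differ in block $j$ with probability at most $1/(N_1\cdots N_{j-1})$. In that case their total weights are within $1/n$ with probability at most $2e^{jh}/(cn)$. The vectors are equal with probability

$$\frac1{N_1\cdots N_J}\le Ve^{-(J+1)h}\le\frac{Vbh}{cn}.$$

So the conditional mean of $nQ$ is at most $KV$, and $nQ$ is bounded in probability.

By the Cauchy–Schwarz inequality, the numbers $w\cdot x$ meet at least $1/Q$ of the intervals $[i/n,(i+1)/n)$. For each such interval, one more item with weight in $(1-(i+2)/n,\,1-(i+1)/n]$ completes a feasible packing with unused capacity at most $2/n$. These completing weights exceed $c$ and form a set of length at least $1/(nQ)$.

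Given the blocks, the number of completing items with $g\le\sqrt{\ln n}/n$ is Poisson with mean at least $\sqrt{\ln n}/(nQ)$. Such an item exists with high probability, and then

$$n\Delta\le bhJ+\sqrt{\ln n}+2=(b+o(1))\ln n.\qquad\square$$

## 4. Total-value greedy heuristic

The total-value heuristic gives up density in its first step in exchange for a small remainder. This step determines the order of its error. Let $\varepsilon_n$ be $n^{-1/(1+a)}$ for $a<1$, $(n\ln n)^{-1/2}$ for $a=1$, and $n^{-1/2}$ for $a>1$.

**Theorem 5.** *For every $a>0$, $\mathcal E_{tv}\asymp\varepsilon_n$, and the probability that the units packed in the first step belong to an optimal solution tends to zero. If $a>2$, then*

$$\mathcal E_{tv}\sim\frac{\sqrt\pi}{2\sqrt{\kappa n}}.$$

**Proof.** Lemma 1(i) gives $n\varepsilon_nF(\varepsilon_n)\asymp1$. Since $\sigma_1$ is the least of $n$ independent shortfalls, Lemma 1(ii) gives

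$$\Pr(\sigma_1>t\varepsilon_n)\le e^{-t/K}\qquad(t\ge1).\tag{4}$$

By (2) and (3), $\mathcal E_{tv}\le E[\sigma_1]=O(\varepsilon_n)$.

Let $y=(1-C_2)g_1\ge g_1/2$. If $\sigma_1\le t\varepsilon_n$ and $y\le\delta\varepsilon_n$, then some item has $R\le t\varepsilon_n$ and $g\le2\delta\varepsilon_n$. This has probability at most $2n\delta\varepsilon_nF(t\varepsilon_n)\le Kt\delta$. Taking $t=\delta^{-1/2}$ gives

$$\Pr(L\le\delta\varepsilon_n)\le\Pr(y\le\delta\varepsilon_n)\le K\sqrt\delta\qquad(0<\delta<1),\tag{5}$$

with $K$ independent of $\delta$. By Lemma 3, $\Delta/\varepsilon_n\to0$ in probability, so (2) gives the lower bound. If the first step belongs to an optimal solution, then $y\le\Delta$, and the probability of this tends to zero.

Let $a>2$. Lemma 1(iii) gives $\mu(A(1,x))\sim\kappa x^2$ as $x\to0$, so $\Pr(\sqrt{\kappa n}\,\sigma_1>u)\to e^{-u^2}$. With high probability, $\sigma_1<n^{-1/2}\ln n$ and every weight exceeds $n^{-1/2}\ln n$. In that case $L=\sigma_1$. Thus $\sqrt{\kappa n}(1-r)$ has the same limiting distribution, and (4) gives convergence of the means. □

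In particular, the parameter $p$ of [11] tends to zero for this heuristic throughout our family. The bound in terms of $p$ then tends to $0.5913\ldots$, while the expected ratio tends to 1.

## 5. Density-ordered greedy heuristic

For $a=1$, Lemma 1(i) gives

$$\nu:=E\ln(1/R)=\sum_{k\ge1}\frac{1+\ln(k+1)}{k(k+1)}=2.2577\ldots$$

**Theorem 6.** *If $a<1$, then $\mathcal E_d=O(1/n)$. If $a>1$, then $\mathcal E_d\asymp n^{-1/a}$. If $a=1$, then*

$$\mathcal E_d\sim\Big(\frac1\nu-\frac3{2\pi^2}\Big)\frac{\ln n}n.$$

**Proof.** Sort the items so that $g_{(1)}<\dots<g_{(n)}$, and put $g_{(0)}=0$ and $g_{(n+1)}=1$. Let $c_m$ be the capacity left after the first $m$ items have been scanned. Summation by parts in (1) gives

$$L=\sum_{m=0}^nc_m\,(g_{(m+1)}-g_{(m)}).\tag{6}$$

The spacings are independent of the $c_m$. Each has mean $1/(n+1)$ and $L^2$ norm $O(1/n)$.

Since $c_m$ is at most the least of the first $m$ weights, $E[c_m^u]\le K(m+1)^{-u/a}$ for each fixed $u>0$. Hence

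$$\|L\|_2\le\frac Kn\sum_{m=0}^n(m+1)^{-1/a},$$

which gives upper bounds of the stated orders.

Fix $0<s<\min\{a,1\}$, so that $E[R^{-s}]<\infty$. The next item fits with probability $c_m^a$, and if it fits, it multiplies the capacity by an independent copy of $R$. Therefore

$$E[c_n^{-s}]=1+(E[R^{-s}]-1)\sum_{m<n}E[c_m^{a-s}]\le Kn^{s/a}.$$

As $L\ge c_n$, Markov's inequality gives

$$\Pr(L\le\delta n^{-1/a})\le K\delta^s\tag{7}$$

for all $\delta>0$. For $a>1$, the lower bound follows from (2) and Lemma 3.

For $a=1$, the same recursion gives $E\ln(1/c_n)=\nu\sum_{m<n}E[c_m]$. By Jensen's inequality, the left side lies between $-\ln E[c_n]$ and $s^{-1}\ln E[c_n^{-s}]$, so it equals $\ln n+O(1)$. By (6), $E[L]\sim(\ln n)/(\nu n)$.

Since $\Delta\le L$, the variables $n\Delta/\ln n$ are bounded in $L^2$. Theorem 4 therefore gives $E[\Delta]\sim\beta(\ln n)/n$, and (2) completes the proof. □

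## 6. Arbitrary greedy rules

We first show that, for $a<2$, no greedy rule improves on the density-ordered heuristic by more than a constant factor.

**Theorem 7.** *For large $n$,*

$$\mathcal E^*\ge\begin{cases}1/(Kn)&\text{if }a<1,\\[2pt] \big(\tfrac16-\tfrac3{2\pi^2}-o(1)\big)(\ln n)/n&\text{if }a=1,\\[2pt] n^{-1/a}/K&\text{if }1<a<2.\end{cases}$$

*The middle constant is positive because $\pi^2>9$. The first bound holds even if line 3 may use the entire instance.*

**Proof.**

*Case 1: $a<1$.* Fix a small $\delta<0.01$. Consider the event that exactly two items have $g\le100/n$, that both have $g\le1/n$, and that their weights lie in $(0.4-\delta,0.4]$ and $(0.3-\delta,0.3]$, respectively. Its probability tends to a positive constant. Condition on it.

If the procedure starts with one of these two items, it leaves capacity at least $0.1$, in which neither fits. If it starts with another item, that item occupies more than half of the knapsack. In both cases $L\ge10/n$.

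One unit of the heavier item and two units of the lighter leave capacity less than $3\delta$, and contribute at most $1/n$ to the loss. Fill the remainder by the density-ordered heuristic on the other items, for which $g$ is uniform on $(100/n,1)$. As in (6), the expected further loss is at most

$$\frac{300\delta}n+\frac1{n-1}\sum_{m\ge0}\min\{3\delta,K(m+1)^{-1/a}\},$$

with $K$ independent of $\delta$. Since $1/a>1$, this is at most $1/n$ for small $\delta$. The conditional mean of $L-\Delta$ is thus at least $8/n$, and $L\ge\Delta$ always.

*Case 2: $a=1$.* Work in the Poisson model. For a feasible item at capacity $c$, put $z=(c\bmod w)/c$ and $y=nc(1-z)g$. In these coordinates the intensity is at most $f(z)\,dz\,dy/(1-z)$ on $y>0$, whatever the value of $c$. Since $\max\{u,0\}\le e^{2u-1}/2$, the set where $y+\frac16\ln z\le t$ has total intensity at most

$$\frac{e^{2t}}{2e}\,I,\qquad I=\int_0^{1/2}\frac{z^{-1/3}f(z)}{1-z}\,dz.$$

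Writing $1/(1-z)=1+z/(1-z)$ and integrating each term of $f$ gives

$$I\le\sum_{k\ge1}(k+1)^{-2/3}\Big(\frac3{2k}+\frac3{5k^2}\Big).$$

The first four terms are at most $1.323$, $0.433$, $0.225$ and $0.142$. By convexity, the rest sum to at most

$$\int_{4.5}^\infty\Big(\frac32x^{-5/3}+\frac35x^{-8/3}\Big)dx<0.855.$$

Thus $I<3$.

Let $X_j$ be the value of $y+\frac16\ln z$ for the item selected at step $j$, with $X_j=\infty$ for $j>q$. By Lemma 2(ii), given the earlier steps, $(3/(2e))e^{2X_j}$ stochastically dominates an exponential variable of mean 1. Hence, for $0<u<1$,

$$E[e^{-2uX_j}\mid\text{earlier steps}]\le(3/(2e))^u\,\Gamma(1-u).$$

The logarithm of the right side vanishes at $u=0$. Its derivative there is $\ln(3/2)-1+\gamma<0$, where $\gamma=0.5772\ldots$ is Euler's constant. So for some fixed $u>0$, the process $\exp(-2u\sum_{i\le j}X_i)$ is a nonnegative supermartingale.

By the maximal inequality, $\sum_{j\le q}X_j\ge-\ln\ln n$ with probability at least $1-(\ln n)^{-2u}$. On this event, (1) gives

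$$nL\ge\tfrac16\ln(1/C_{q+1})-\ln\ln n\ge\tfrac16\ln(1/L)-\ln\ln n,$$

and therefore $nL\ge(\frac16-o(1))\ln n$. The coupling in Lemma 2 transfers this to $n$ items. Theorem 4 and (2) give the result.

*Case 3: $1<a<2$.* Again work in the Poisson model. If $L\le x<1$, then by (3) some step $j$ selects an item of $A(C_j,x)$. Lemmas 1(ii) and 2(ii) give

$$\Pr(L\le x)\le Kn\,E\sum_{j\le q+1}\min\{C_j^a,\;C_j^{a-2}x^2\}\le Knx^a.$$

The last inequality holds because the capacity at least halves at each step. The terms with $C_j\le x$ and those with $C_j>x$ are each bounded by a geometric series with largest term $x^a$. Take $x=\delta n^{-1/a}$ with $\delta$ small, and apply the coupling, Lemma 3 and (2). □

For $a\ge2$, a rule faces a stopping problem of the kind studied by Gilbert and Mosteller [5]. It can finish with an item of small shortfall, or try again with less than half the capacity. The next lemma solves the resulting recursion. Put $\Phi(u)=\int_0^ue^{-t^2}dt$.

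**Lemma 8.** *Fix $\lambda\ge1$. Let $u_{J+1}>0$ and $u_j=\Phi(\lambda u_{j+1})$ for $1\le j\le J$, and let $J\to\infty$.*

*(i) If $\lambda=1$ and $Ju_{J+1}^2\to\infty$, then $u_1\sim\sqrt{3/(2J)}$.*

*(ii) If $\lambda>1$ and $\lambda^Ju_{J+1}\to\infty$, then $u_1\to\xi(\lambda)$, the unique positive root of $\xi=\Phi(\lambda\xi)$. This root is continuous in $\lambda$.*

**Proof.** The function $\chi(u)=\Phi(u)^{-2}-u^{-2}$ is positive and continuous, with limits $2/3$ at zero and $4/\pi$ at infinity. Moreover,

$$u_j^{-2}=\lambda^{-2}u_{j+1}^{-2}+\chi(\lambda u_{j+1}).$$

In (i), $u_j^{-2}\ge(J+1-j)\inf\chi$. Hence the average of the $J$ increments tends to $2/3$, while $u_{J+1}^{-2}=o(J)$.

In (ii), $\Phi(u)/u$ decreases strictly from 1 to 0, so the root exists, is unique and depends continuously on $\lambda$. For each fixed $j$, the recursion gives

$$u_j^{-2}\le o(1)+\frac{\sup\chi}{1-\lambda^{-2}}.$$

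Thus $u_j$ eventually lies in a compact subinterval of $(0,\infty)$ that does not depend on $j$. The iterates of the increasing concave map $u\mapsto\Phi(\lambda u)$ converge to $\xi(\lambda)$ uniformly on that interval. □

**Theorem 9.** *As $n\to\infty$,*

$$\mathcal E^*\ge(1-o(1))\times\begin{cases}\dfrac{3\sqrt2}{\pi\sqrt{n\log_2n}}&\text{if }a=2,\\[10pt]\dfrac{\xi(2^{a/2-1})}{\sqrt{\kappa n}}&\text{if }a>2.\end{cases}$$

**Proof.** Work in the Poisson model. Let $T=n^{-1/2}(\ln n)^{-1/4}$ if $a=2$, and $T=n^{-1/2}\ln n$ if $a>2$. Put $J=\lceil\log_2(1/T)\rceil$ and $\lambda=2^{a/2-1}$, and define

$$U_{J+1}=T,\qquad U_j=\int_0^{U_{j+1}}\exp\big(-n\kappa\lambda^{-2(j-1)}x^2\big)\,dx.\tag{8}$$

The numbers $u_j=\sqrt{n\kappa}\,\lambda^{-(j-1)}U_j$ satisfy the hypotheses of Lemma 8. When $a=2$ we have $\kappa=\pi^2/6$ and $J\sim\frac12\log_2n$. In both cases, therefore, $U_1$ is asymptotic to the claimed bound.

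Let $Y_j$ be the first of $\sigma_j,\dots,\sigma_J$ that is at most $T$, or $T$ if there is none. We show by backward induction that

$$E[Y_j\mid\text{first }j-1\text{ steps}]\ge U_j.$$

This is clear for $j=J+1$. By the induction hypothesis, the mean of $Y_j$ given the first $j$ steps is at least $\min\{\sigma_j,U_{j+1}\}$. Since $C_j\le2^{-(j-1)}$, Lemmas 1(iii) and 2(ii) give

$$\Pr(\sigma_j>x\mid\text{first }j-1\text{ steps})\ge\exp\big(-n\kappa\lambda^{-2(j-1)}x^2\big).$$

Integrating over $0<x<U_{j+1}$ completes the induction.

With probability at least $1-nT^a$, every weight exceeds $T$. In that case $q\le J$, and $\sigma_j\ge C_{j+1}>T$ for $j<q$. Then (3) gives $Y_1\le\min\{L,T\}$. Consequently

$$E\min\{L,T\}\ge U_1-nT^{a+1}=(1-o(1))U_1.$$

Passing to $n$ items changes the left side by $O(Tn^{-1/2}\ln n)=o(U_1)$. Lemma 3 with $\delta=1/4$ gives $E\min\{\Delta,T\}=o(U_1)$. Finally,

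$$1-r\ge L-\Delta\ge\min\{L,T\}-\min\{\Delta,T\}.\qquad\square$$

We now construct rules that match this bound. They shrink the capacity by a transcendental factor just below $1/2$. This ensures that successive steps look for items in disjoint regions.

**Theorem 10.** *Both bounds in Theorem 9 are asymptotic equalities.*

**Proof.** Fix a transcendental $\eta\in(0,1/2)$, an integer $k_0\ge1$, and a small $\delta>0$ with $1-\delta>2\eta$. Let $J$ be the largest integer with

$$\eta^{J(a-1)}\ge n^{-1/2}(\ln n)^3.$$

Put

$$\lambda=\eta^{1-a/2},\qquad T=\lambda^Jn^{-1/2}\ln n,\qquad\kappa'=\frac a2(1-2\delta)^{a-2}\sum_{k\le k_0}k^{-a}.$$

Since $a/2\le a-1$, we have $n\eta^{Ja}\ge(\ln n)^6$ and $T=o(\eta^J)$. Define $U_j\le T$ by (8), with $(n-J)\kappa'$ in place of $n\kappa$.

Suppose that $j\le J$ and $C_j\in[(1-\delta)\eta^{j-1},\eta^{j-1}]$, as holds for $j=1$. Define

$$B_j=\bigcup_{k\le k_0}D_k(C_j,U_{j+1}),\qquad H_j=\Big\{C_j-w\in[(1-\delta)\eta^j,\eta^j],\ \ g\le\frac{(\ln n)^2}{n\eta^{ja}}\Big\}.$$

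The rule uses the first available option:

1. *Finish.* Select the item of least shortfall in $B_j$, and use the density order thereafter.
2. *Continue.* If $j<J$, select the densest item of $H_j$.
3. *Fail.* Use the density order from now on.

This is a greedy rule: it scores $B_j$ above $H_j$ and $H_j$ above all other items, and the selected item reveals which option was used. Exactly one unit of an item of $H_j$ fits, because $C_j>2\eta^j$. Continuing therefore preserves the condition on the capacity.

For large $n$, the weights in $D_k(C_j,U_{j+1})$ are within a factor $1\pm2\delta$ of $\eta^{j-1}/k$. Those in $H_j$ are within such a factor of $(1-\eta)\eta^{j-1}$. These central values are distinct because $\eta$ is transcendental. They form finitely many geometric progressions with the same ratio, so their pairwise ratios are bounded away from 1. For small $\delta$, all the triangles and all the sets $H_j$ are thus disjoint.

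A continuing step $i$ has $S_i\subseteq B_i\cup H_i$. Lemma 2(i) therefore applies to subsets of $B_j\cup H_j$ after $j-1$ continuing steps. By Lemma 1(iii), for $x\le U_{j+1}$,

$$\mu(B_j\cap A(C_j,x))\ge\kappa'\lambda^{-2(j-1)}x^2.\tag{9}$$

Both $\mu(H_j)$ and $\mu(B_J)$ are at least $(\ln n)^2/(Kn)$. The rule thus fails with probability at most $Je^{-(\ln n)^2/K}$.

Let $Y$ be the shortfall of the finishing item, with $Y=0$ on failure. Given $j-1$ continuing steps, the mean of $Y$ is at most $U_j$. Indeed, let $\sigma$ be the least shortfall of an item in $B_j$, or $\infty$ if there is none. By backward induction the mean is at most $E\min\{\sigma,U_{j+1}\}$, and this is at most $U_j$ by (9) and Lemma 2(i).

The continuing steps contribute at most

$$\sum_{j<J}\eta^{j-1}\frac{(\ln n)^2}{n\eta^{ja}}=O\Big(\frac1{\sqrt n\,\ln n}\Big)$$

to (3). Since $L\le1$ on failure, $E[L]\le U_1+O(n^{-1/2}/\ln n)$.

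Lemma 8 now applies with $u_{J+1}\asymp\ln n$. For $a>2$ it gives $U_1\sim\xi(\lambda)/\sqrt{\kappa'n}$. For $a=2$ it gives $U_1\sim\sqrt{3/(2J\kappa'n)}$, where $J\sim\ln n/(2\ln(1/\eta))$. After taking $n\to\infty$, let $\delta\to0$, then $k_0\to\infty$, and then $\eta\to1/2$. □

These results complete Table 1 and give the following comparison.

**Corollary 11.**

*(i) $\mathcal E_d=O(\mathcal E^*)$ if and only if $a<2$, and $\mathcal E_{tv}=O(\mathcal E^*)$ if and only if $a>2$.*

*(ii) For $a=2$, the better of the two heuristic solutions has expected error of order $\mathcal E^*\sqrt{\ln n}$.*

*(iii) For $a>2$, the ratio $\mathcal E^*/\mathcal E_{tv}$ tends to the positive root $\theta<1$ of*

$$\theta=\operatorname{erf}\big(2^{a/2-2}\sqrt\pi\,\theta\big).$$

**Proof.** Parts (i) and (iii) follow from Theorems 5–7, 9 and 10, with $\theta=2\xi/\sqrt\pi$. For (ii), inequalities (5) and (7) and Lemma 3 show that, for small $\delta$ and large $n$, both errors exceed $\delta n^{-1/2}$ with probability at least $1/2$. The expected minimum of the two errors is therefore of order $n^{-1/2}$. □

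For example, when $a=3$ we have $\theta\approx0.88$. The best possible greedy rule then removes about 12% of the total-value heuristic's expected error.

## 7. Conclusion

On the distributions studied here, one of the two heuristics of [11] is within a constant factor of the best greedy rule, except when the items are uniform on the triangle. Which heuristic it is depends on how common light items are.

Three questions remain. First, we have not found the leading constant of $\mathcal E^*$ for $a<2$. For uniform weights, Theorems 6 and 7 place $n\mathcal E^*/\ln n$ between $0.014$ and $0.291$ for large $n$.

Second, our lower bounds for $a\ge1$ use the fact that a rule scores items separately. It would be useful to know how much can be gained by looking ahead, or by packing fewer units than fit.

Finally, our family makes weight and density independent. It does not include independent weights and values, and we have not determined the limiting value of $p$ in that model.

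## References

[1] I. Aliev, M. Henk, T. Oertel, Integrality gaps of integer knapsack problems, arXiv:1611.03768, 2016.

[2] K.H. Borgwardt, B. Tremel, The average quality of greedy-algorithms for the subset-sum-maximization problem, Zeitschrift für Operations Research 35 (1991) 113–149.

[3] A. Borodin, M.N. Nielsen, C. Rackoff, (Incremental) priority algorithms, Algorithmica 37 (2003) 295–326.

[4] M.L. Fisher, Worst-case analysis of heuristic algorithms, Management Science 26 (1980) 1–17.

[5] J.P. Gilbert, F. Mosteller, Recognizing the maximum of a sequence, Journal of the American Statistical Association 61 (1966) 35–73.

[6] A.V. Goldberg, A. Marchetti-Spaccamela, On finding the exact solution of a zero-one knapsack problem, Proceedings of the 16th ACM Symposium on Theory of Computing, 1984, pp. 359–368.

[7] G.H. Hardy, S. Ramanujan, Asymptotic formulae in combinatory analysis, Proceedings of the London Mathematical Society (2) 17 (1918) 75–115.

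[8] S.C. Iyer, A complementary heuristic for the unbounded knapsack problem, Master's thesis, Victoria University of Technology, 1997.

[9] R. Kohli, R. Krishnamurti, A total-value greedy heuristic for the integer knapsack problem, Operations Research Letters 12 (1992) 65–72.

[10] R. Kohli, R. Krishnamurti, Joint performance of greedy heuristics for the integer knapsack problem, Discrete Applied Mathematics 56 (1995) 37–48.

[11] R. Kohli, R. Krishnamurti, P. Mirchandani, Average performance of greedy heuristics for the integer knapsack problem, European Journal of Operational Research 154 (2004) 36–45.

[12] G.S. Lueker, On the average difference between the solutions to linear and integer knapsack problems, in: Applied Probability – Computer Science: The Interface, vol. 1, Birkhäuser, 1982, pp. 489–504.

[13] A. Mastin, P. Jaillet, Average-case performance of rollout algorithms for knapsack problems, arXiv:1301.4529, 2013.

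[14] Y. Peres, B. Solomyak, Absolute continuity of Bernoulli convolutions, a simple proof, Mathematical Research Letters 3 (1996) 231–239.
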